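# The Linear Approximation Ratio for k-Anonymity Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

An $O(k)$-approximation for k-anonymity by suppression has been known since 2005, and Aydin, Lin, Woodruff and Zhong recently obtained this ratio in nearly-linear time. They asked whether a ratio of $o(k)$ is possible in time polynomial in $k$, the number of records $n$, and the number of attributes $d$. We show that it is not, assuming that decoding binary quasi-cyclic codes takes exponential time in the worst case. For every exponent $c$ there is a constant $C$ such that, for every $k\ge C$, no algorithm running in time $O((nd)^c)$ achieves ratio $k/C$, even on binary tables. We prove the same tight bound for single-point k-anonymity, which is equivalent to minimum k-union. For that problem the bound also follows from the exponential hardness of Subset Sum.

## 1 Introduction

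A table is k-anonymous [Swe02] if each of its records is identical to at least $k-1$ others. A table can be made k-anonymous by replacing some entries with the symbol $\star$, and the goal is to replace as few entries as possible.

This problem is NP-hard [MW04], and its approximation algorithms fall into two groups. The first achieves ratio $O(\log k)$ but takes $n^{O(k)}$ time [PS07, KT12]. The second runs in time polynomial in $n$, $d$ and $k$, but achieves only ratio $O(k)$ [AFK+05]. Improving this linear ratio was listed as an open problem in [CPS10]. Recently, [ALWZ25] reduced the running time of the $O(k)$-approximation to nearly linear and raised the problem again as their Question 3.

> *Question: Can k-anonymity be approximated within $o(k)$ in polynomial time?*

As evidence for a negative answer, [ALWZ25] ruled out ratio $k^{1-\varepsilon}$ under an average-case conjecture for a variant in which only one given record must be anonymized. They left open whether a similar bound holds for k-anonymity itself. Such a bound would still allow ratios like $k/\log k$.

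### 1.1 Our Contributions

We answer the question in the negative under a worst-case assumption, Conjecture 2.3. It says that decoding a binary linear code takes exponential time even when the parity-check matrix consists of circulant blocks of large constant size.

**Theorem 1.1.** *Assume Conjecture 2.3. For every $c$ there is a constant $C$ such that, for every $k\ge C$, no randomized algorithm running in time $O((nd)^c)$ outputs a $(k/C)$-approximation to the k-anonymity problem, even on binary tables. In particular, there is no $o(k)$-approximation in time $f(k)\cdot\mathrm{poly}(n,d)$ for any function $f$.*

Thus any fixed polynomial running time can improve the ratio of [ALWZ25] by at most a constant factor. For the single-point problem we match the $(k-1)$-approximation of [ALWZ25] in the same sense. Here it also suffices to assume that Subset Sum takes exponential time (Conjecture 4.3).

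**Theorem 1.2.** *Assume either Conjecture 2.3 or Conjecture 4.3. Then the conclusion of Theorem 1.1 holds for single-point k-anonymity.*

The dependence of $C$ on $c$ in Theorem 1.2 is necessary (Lemma 4.2). Our $C$ grows very quickly with $c$, and we have not tried to optimize it. Both conjectures are stronger than $\mathrm{P}\ne\mathrm{NP}$. We do not know whether Theorem 1.1 follows from the hardness of Subset Sum, or of decoding general linear codes.

### 1.2 Related Work

k-anonymity is APX-hard already for $k=3$ and binary tables [BDD11]. Algorithms that use only pairwise distances between records cannot beat the linear ratio [AFK+05]. The single-point lower bound of [ALWZ25] adapts that of [CDM17] for minimum k-union. For running time $f(k)\cdot\mathrm{poly}(n)$, [MRS21] ruled out ratio $o(\sqrt k)$ for minimum k-union with sets of size two, assuming that planted clique takes $n^{\Omega(\log n)}$ time.

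We do not use the Exponential Time Hypothesis, which was refuted in 2026 (see [MIT26]). The new algorithms also decode codes with sparse parity checks in subexponential time [LD26]. We know of no extension to the dense instances in our conjectures.

Our proof borrows several ideas. Making one object out of each accepting view of a verifier goes back to [FGL+96], and [CCK+17] used large views in the parameterized setting. Lemma 3.2 uses multiplication-friendly algebraic geometry codes [CC88, CC06] and tensor codes. Lemma 3.3 uses secret sharing as in zero-knowledge proofs [IKOS07]. Lemmas 3.6 and 4.4 use expander-code arguments [SS96].

## 2 Preliminaries

**Notation.** Logarithms are to base 2, and randomized algorithms succeed with probability at least $2/3$. For integers $q,m\ge4$, let $Z=\mathbb Z_q^m$. For $j\in[m]$ and $z\in Z$, define the *slab* and the *box*
$$S_j=\{p\in Z: p_j\in\{0,1\}\},\qquad B_z=z+\{0,1\}^m .$$
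We have $B_z\subseteq S_j$ if and only if $z_j=0$. Equivalently, both corners $z$ and $z+\mathbf 1$ lie in $S_j$.

### 2.1 k-Anonymity

**Definition 2.1** (k-anonymity via suppression)**.** Given $n$ records with $d$ attributes, partition the records into groups of size at least $k$. A group $G$ costs $|G|$ times the number of attributes that are not constant on $G$. The goal is to minimize the total cost.

We identify a binary record with the set of attributes on which it equals 1. A group $G$ then costs $|G|\cdot(|\bigcup G|-|\bigcap G|)$.

### 2.2 Codes

Let $\mathcal R_e=\mathbb F_2[X]/(X^e-1)$.

**Definition 2.2** ($e$-quasi-cyclic decoding)**.** Given $H\in\mathcal R_e^{\ell\times\ell}$, $s\in\mathcal R_e^\ell$ and an integer $w$, decide whether $Hx=s$ has a solution $x\in\mathcal R_e^\ell$ with at most $w$ nonzero coefficients in total. Rows of $H$ may be zero. The length of the instance is $N=e\ell$.

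**Conjecture 2.3.** *There is an $\varepsilon>0$ such that, for infinitely many $e$, no randomized algorithm solves $e$-quasi-cyclic decoding in time $O(2^{\varepsilon N})$.*

Here $e$ is fixed while $N$ grows, and $e=1$ is ordinary syndrome decoding. Quasi-cyclic codes are widely used in cryptography. To our knowledge, the known ways of exploiting their symmetry [Sen11, CT19] leave the exponent bounded away from zero as $e$ grows.

**Lemma 2.4** ([CC88, STV92])**.** *There are $O(e)$ triples $(\alpha_t,\beta_t,\omega_t)$, with $\alpha_t,\beta_t:\mathcal R_e\to\mathbb F_2$ linear and $\omega_t\in\mathcal R_e$, such that $uv=\sum_t\alpha_t(u)\beta_t(v)\omega_t$ for all $u,v\in\mathcal R_e$.*

The cited result is that multiplication in $\mathbb F_{2^r}$ has bilinear complexity $O(r)$ over $\mathbb F_2$. Taking $r=2e$ computes the product of two polynomials of degree less than $e$, and reduction modulo $X^e-1$ is linear.

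For a linear code $\mathcal D$, let $\mathcal D^{(3)}$ be the span of the coordinatewise products of at most three codewords.

**Lemma 2.5.** *For every $i\ge1$ there is a linear code $\mathcal D$ over $\mathbb F_{256}$ of length $K=12\cdot16^i$ whose projection to the first $16^i$ coordinates is onto, and for which $\mathcal D^{(3)}$ has distance at least $K/4$.*

*Proof.* By [GS96], there is a curve over $\mathbb F_{256}$ of genus less than $16^i$ with at least $15\cdot16^i$ rational points. Take the functions whose only pole is at one such point and has order at most $3\cdot16^i$. Evaluate them at $K$ other rational points. The projection is onto by Riemann–Roch. A nonzero linear combination of products of at most three such functions has at most $9\cdot16^i$ zeros. □

## 3 Linear Inapproximability of k-Anonymity

Our reduction passes through the following objects.

**Definition 3.1.** A *slab system* of width $\mu$ consists of sets $V_j\subseteq(\{0,1\}^\mu)^{S_j}$ for $j\in[m]$. A string $x\in(\{0,1\}^\mu)^Z$ *satisfies* $V_j$ if $x|_{S_j}\in V_j$. The system is

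- *satisfiable* if some $x$ satisfies every $V_j$;
- *uniformly satisfiable* if all $V_j$ have the same size and there is a distribution on $x$ under which each $x|_{S_j}$ is uniform on $V_j$;
- *$\lambda$-unsatisfiable* if no $x$ satisfies $\lambda$ of the $m$ sets.

At a high level, the records will be graphs $\{(p,y(p)):p\in S_j\}$ of strings $y\in V_j$. The restrictions of one satisfying $x$ have a union of size at most $|Z|$, however large $m$ is. Uniform satisfiability will let us place almost all records in such groups. In Section 3.1 we construct slab systems for which $\lambda$ does not depend on $m$.

The main difficulty is to exclude all other cheap groups while losing only a factor independent of $k$. Section 3.2 shows that if many strings have few patterns on boxes, then $\lambda$ of them nearly agree. Section 3.3 discards records using random hash functions, which turns this qualitative statement into a linear lower bound on unions.

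### 3.1 Reduction to Slab Systems

We assume that a decoding instance prescribes, for each $0\le t<e$, the number $w_t$ of entries of $x$ in which $X^t$ has coefficient 1. For fixed $e$ there are only $\mathrm{poly}(N)$ choices to try. The constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ in this subsection are absolute. A *line* of an array is a row or a column.

**Lemma 3.2.** *Let $q$ be a power of two and let $e$ be sufficiently large. In randomized polynomial time, a decoding instance can be converted into equations of degree at most two over $\mathbb F_2$ on an $R\times K$ array with $O(1)$ bits per entry, with the following properties.*

1. *$R=\Theta(\ell)$ and $K=\Theta(e)$ are multiples of $q$.*
2. *Each equation belongs to one line and involves only that line. All rows have the same number $O(K)$ of equations, and all columns have the same number $O(R)$.*
3. *With probability $1-o(1)$ the following holds. For a yes-instance, some array satisfies all equations. For a no-instance, no array satisfies more than $3/4$ of the rows and more than $3/4$ of the columns.*

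*Proof.* We proceed in three steps.

*Step 1: an exact system.* We use an array with $\ell$ rows and $K_0=\Theta(e)$ columns of two kinds.

- For each triple $t$ of Lemma 2.4, one column holds $\beta_t(x_i)$ and a bit $y_{i,t}$ in row $i$. Its equations are $y_{i,t}=\sum_{i'}\alpha_t(H_{ii'})\beta_t(x_{i'})$.
- For each $0\le t'<e$, one column holds the coefficients of $X^{t'}$ in $x_i$ and in $\sum_ty_{i,t}\omega_t$ in row $i$. Its equations say that the first bits have weight $w_{t'}$ and that the second bits agree with $s$.

The weight condition has a circuit of size $O(\ell)$. We express it by $O(\ell)$ quadratic equations, storing the gate values in $O(1)$ extra bits per entry. After padding, there is a constant $\kappa$ such that each entry has $\kappa$ bits and column $t$ has equations $Q_{i,a,t}=0$ for $(i,a)\in[\ell]\times[\kappa]$.

A row has the described form exactly when it lies in a fixed subspace $\mathcal W\subseteq(\mathbb F_2^\kappa)^{K_0}$. By Lemma 2.4, we have a yes-instance if and only if some array with all rows in $\mathcal W$ satisfies all column equations.

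*Step 2: encoding the rows.* Take $\mathcal D$ from Lemma 2.5 for the least power of 16 that is at least $K_0$. Then $K=\Theta(e)$, and $q$ divides $K$ for large $e$. For each $(i,a)$ and each monomial of degree at most two, extend its coefficients in $Q_{i,a,1},\dots,Q_{i,a,K_0}$ to a codeword of $\mathcal D$. This defines polynomials $Q_{i,a,t}$ over $\mathbb F_{256}$ for all $t\le K$.

Row $i$ of the new array consists of words $f_{i,1},\dots,f_{i,\kappa}\in\mathcal D$ whose first $K_0$ coordinates form a member of $\mathcal W$, and words $h_{i,1},\dots,h_{i,\kappa}\in\mathcal D^{(3)}$ that vanish on those coordinates. Such rows form an $\mathbb F_2$-linear space $\mathcal C$. Column $t$ has the equations
$$h_{i,a}(t)=Q_{i,a,t}(f(t)),$$
where $f(t)$ lists the $t$-th coordinates of all the words $f_{i',a'}$. These are quadratic equations in the underlying bits.

As a function of $t$, the right side lies in $\mathcal D^{(3)}$. Hence every solution of Step 1 extends to the new array. Conversely, suppose all rows lie in $\mathcal C$ and more than $3/4$ of the columns are satisfied. By the distance of $\mathcal D^{(3)}$ all columns are satisfied, and the first $K_0$ columns solve Step 1.

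*Step 3: encoding the columns.* Choose a multiple $R\in[6\ell,7\ell]$ of $q$ and a random linear map $E:\mathbb F_2^\ell\to\mathbb F_2^R$. By the Gilbert–Varshamov argument, with probability $1-o(1)$ every nonzero vector has an image of weight more than $R/4$. Apply $E$ to each column, separately in each bit position.

The row equations of the final array say that the row lies in $\mathcal C$. The column equations say that the column is an encoding under $E$ and that its preimage satisfies the equations of Step 2. Padding with trivial equations gives item 2. Since $\mathcal C$ is linear, a solution of Step 2 gives a solution here.

Suppose more than $3/4$ of the rows and of the columns are satisfied. There is an $\mathbb F_2$-linear map that recovers any vector from the coordinates of its encoding in the satisfied rows. Applying it to those rows gives an $\ell\times K$ array with all rows in $\mathcal C$. On every satisfied column this array equals the preimage under $E$. By Step 2, we have a yes-instance. □

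**Lemma 3.3.** *Let $q\ge4$ be a power of two and let $\lambda=\lceil27q\ln(270q)\rceil$. For every $m$, every sufficiently large $e$ and then every sufficiently large $N$, a randomized polynomial-time algorithm converts a decoding instance into a slab system with $\mu|Z|=\Theta(N)$, where $\mu$ is a multiple of $10|Z|$. Membership in each $V_j$ can be tested in polynomial time. With probability at least $0.9$, a yes-instance gives a uniformly satisfiable system and a no-instance gives a $\lambda$-unsatisfiable system.*

*Proof.* Apply Lemma 3.2, and write the equations of line $v$ as a vector equation $Q_v(\xi)=0$ in the array $\xi$. Since the degree is at most two, we can expand
$$Q_v(\xi^1+\dots+\xi^5)=\sum_{u\in[5]^2}Q_{v,u}(\xi^{u_1},\xi^{u_2}),$$
where each term involves only line $v$. A *proof* $\pi$ consists of five arrays $\xi^1,\dots,\xi^5$, called shares, and vectors $\zeta_{v,u},\zeta'_{v,u}$ for all $v$ and $u$. It has $\Theta(N)$ bits. Line $v$ has 27 *checks*:
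$$\sum_u\zeta_{v,u}=0,\qquad\sum_u\zeta'_{v,u}=0,\qquad \zeta'_{v,u}=\zeta_{v,u}+Q_{v,u}(\xi^{u_1},\xi^{u_2})\quad(u\in[5]^2).$$
Together they imply $Q_v(\xi^1+\dots+\xi^5)=0$.

Split the rows into *bundles* of $q$ rows, and do the same for the columns. A *plan* picks, independently in each bundle, one of its $27q$ checks uniformly at random. We sample $m$ independent plans.

*Placing the proof on $Z$.* Write each bit of $\pi$ as the sum of two bits, its *halves*. A plan reads the $i$-th bit with some probability $p_i\le2/q$. Define $\theta_i\in[0,1/2]$ by $p_i+(1-p_i)\theta_i=2/q$.

If plan $j$ reads the bit, we *expose* both halves to $j$. Otherwise we expose only the first half with probability $\theta_i$, only the second with probability $\theta_i$, and neither with the remaining probability. Each half then receives a location in $Z$. The $j$-th coordinate of the location is uniform in $\{0,1\}$ if the half is exposed to $j$, and uniform in $\mathbb Z_q\setminus\{0,1\}$ otherwise. All these choices use fresh randomness.

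Each location is uniform in $Z$. The locations of two halves are independent unless their bits belong to lines of a common bundle, and a bundle accounts for an $O(q/R+q/K)$ fraction of the bits. By Chebyshev's inequality and a union bound, every point receives at most $4|\pi|/|Z|$ halves, except with probability $O(|Z|^3(q/R+q/K))$. This is less than $0.01$ for large $e$ and $N$.

Round $4|\pi|/|Z|$ up to a multiple $\mu$ of $10|Z|$, and fill each point up to $\mu$ bits with unconstrained bits. The halves located in $S_j$ are exactly those exposed to $j$. Let $V_j$ be the set of strings on $S_j$ that pass the checks of plan $j$.

*No-instances.* Fix $\lambda$ of the plans. The probability that they miss some check of a given bundle is at most $27q\exp(-\lambda/27q)\le1/10$, independently across bundles. By Hoeffding's inequality, they include all checks of more than $3/4$ of the rows and of the columns, except with probability $\exp(-R/25q)+\exp(-K/25q)$. For large $e$ and $N$, the union bound over at most $m^\lambda$ sets of plans is less than $0.01$. By Lemma 3.2, the system is then $\lambda$-unsatisfiable.

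*Yes-instances.* Every plan contains the same number of scalar equations, and each of them involves a bit of $\zeta$ or $\zeta'$ that appears in no other equation of the plan. Hence all $V_j$ have the same size.

Choose the shares uniformly subject to summing to a fixed solution. Independently for each $v$, choose $(\zeta_{v,u})_u$ uniformly subject to summing to zero, and define $\zeta'$ by the checks. Split each bit into halves at random, and choose the unconstrained bits uniformly. All checks hold.

A plan uses at most one check per line. It therefore reads at most four of the five shares of any entry, so the share bits it reads are jointly uniform. Now condition on all shares. Each of $(\zeta_{v,u})_u$ and $(\zeta'_{v,u})_u$ is uniform subject to summing to zero, each single $\zeta_{v,u}$ is uniform, and different lines are independent. Thus the bits read by a plan are uniform among the assignments that pass it. A half exposed on its own is uniform and independent of the other exposed halves. It follows that the restriction to $S_j$ is uniform on $V_j$. □

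### 3.2 Few Patterns Force Agreement

The point of the next two lemmas is that their bounds do not depend on the dimension. The first uses the differentiation argument behind the Margulis–Russo formula.

**Lemma 3.4.** *For all $q\ge4$, $L\ge1$ and $\eta\in(0,1)$ there is an integer $F_0\ge2$ with the following property. Let $\varphi_1,\dots,\varphi_{F_0}$ be functions on $\mathbb Z_q^r$, for any $r$. Suppose they have at most $L$ distinct restrictions to $u+\{0,1\}^r$ on average over $u\in\mathbb Z_q^r$. Then two of them differ on at most a $2\eta$ fraction of the points.*

*Proof.* For $\theta\in[0,1]$, choose $u$ uniformly. Independently for each $i$, let $I_i=\{u_i,u_i+1\}$ with probability $\theta$, and $I_i=\{u_i\}$ otherwise. Let $\Pi$ be the partition of $[F_0]$ according to the restrictions to $I_1\times\dots\times I_r$, and let $|\Pi|$ be its number of parts. For every $\theta$ we have $1\le\mathbb E|\Pi|\le L$. Moreover,
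$$\frac{d}{d\theta}\mathbb E|\Pi|=\sum_i\Delta_i,$$
where $\Delta_i$ is the mean of $|\Pi|$ when $I_i$ is a random adjacent pair, minus its mean when $I_i$ is a random singleton. By the mean value theorem we can fix $\theta$ with $\sum_i\Delta_i\le L$.

Fix all the sets other than $I_i$, and denote them by $I_{-i}$. Enlarging $I_i$ from a singleton to a pair refines $\Pi$, and the $2q$ such inclusions connect all $2q$ possible values of $I_i$. If $\Pi$ is not the same for all these values, some inclusion increases $|\Pi|$ by at least one. The average increase over the inclusions is then at least $1/(2q)$. This average has expectation $\Delta_i$, so $\Pi$ depends on $I_i$ with probability at most $2q\Delta_i$.

The sets $I_i$ are independent and determine $\Pi$. Writing $\mathbf H$ for entropy and $\mathbf I$ for mutual information, we get
$$\mathbf H(\Pi)=\sum_i\mathbf I(\Pi;I_i\mid I_{<i})\le\sum_i\mathbf I(\Pi;I_i\mid I_{-i})=\sum_i\mathbf H(\Pi\mid I_{-i})\le 2qL\log(2q)=:h .$$

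Call a partition *typical* if it has probability at least $2^{-h/\eta}$ and at most $L/\eta$ parts. By Markov's inequality, $\Pi$ is typical with probability at least $1-2\eta$. There are at most $2^{h/\eta}$ typical partitions. If $F_0>(L/\eta)^{2^{h/\eta}}$, then two indices share a part in all of them. The two corresponding functions agree at $u$ whenever $\Pi$ is typical. □

A *view of type $j$* is a function on $S_j$. Views of types $j$ and $j'$ are *$\delta$-close* if they differ at no more than $\delta|Z|$ points of $S_j\cap S_{j'}$. For a family $\mathcal X$ of views, let $L_{\mathcal X}(z)$ be the number of distinct restrictions to $B_z$ among the members whose slab contains $B_z$.

**Lemma 3.5.** *For all $q,\lambda$ and $\delta\in(0,1)$ there is an $F$, independent of $m$, such that every family $\mathcal X$ of $F$ views with $\mathbb E_zL_{\mathcal X}(z)\le40$ contains $\lambda$ pairwise $\delta$-close views.*

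*Proof.* The hypothesis passes to subfamilies. By Ramsey's theorem it therefore suffices to find one close pair in any sufficiently large family. Take $F_0$ from Lemma 3.4 with $L=40q$ and $\eta=\delta/4$. Let $r=4qF_0$ and choose an integer $F_1>8r^3/\delta^2$. Among $F_1^2$ views there are $F_1$ of the same type or $F_1$ of distinct types.

In the first case, regard each view as a function on $\mathbb Z_q^{m-1}$ whose value is the pair of its values on the two layers of the slab. These functions have at most $40q$ distinct restrictions to a box on average. Lemma 3.4 gives a close pair.

In the second case, rename the coordinates so that view $y_a$ has type $a$ for $a\in[F_1]$, and suppose no pair is close. For $a\ne b$, let $D_{ab}(z)$ indicate that $y_a$ and $y_b$ differ at some point of $S_a\cap S_b$ that agrees with $z$ outside coordinates $a$ and $b$. Then $\mathbb E D_{ab}>\delta$, and $D_{ab}$ does not depend on $z_a$ or $z_b$.

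Choose a random $r$-subset $J\subseteq[F_1]$ and a uniform $z_J\in\mathbb Z_q^J$. By Chebyshev's inequality, with probability at least $3/4$ there are at least $F_0$ indices $a\in J$ with $z_a=0$. By Markov's inequality, $\mathbb E[L_{\mathcal X}(z)\mid z_J]\le160\le 40q$ with probability at least $3/4$. When both events occur, apply Lemma 3.4 to $F_0$ of the functions
$$\varphi_a(u)=y_a|_{(z_J+\{0,1\}^J)\times\{u\}},\qquad u\in\mathbb Z_q^{[m]\setminus J},$$
where $a\in J$ and $z_a=0$. If $\varphi_a(u)=\varphi_b(u)$, then $D_{ab}(z_J,u)=0$. Hence, with probability at least $1/2$,
$$\mathbb E[D_{ab}\mid z_J]\le\delta/2\quad\text{for some distinct }a,b\in J. \tag{1}$$

On the other hand, fix $a,b$ and condition on $a,b\in J$. In the Efron–Stein decomposition $D_{ab}=\sum_TD^{=T}$, only sets $T$ avoiding $a$ and $b$ occur, and
$$\mathrm{Var}_{z_J}\big(\mathbb E[D_{ab}\mid z_J]\big)=\sum_{\emptyset\ne T\subseteq J}\|D^{=T}\|_2^2 .$$
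Each such nonempty $T$ lies in $J$ with probability at most $r/F_1$. So the variance is at most $r/F_1$ on average over $J$. By Chebyshev's inequality, the pair satisfies (1) with probability at most $4r/(F_1\delta^2)$. The expected number of pairs in $J$ satisfying (1) is therefore at most $4r^3/(F_1\delta^2)<1/2$, a contradiction. □

### 3.3 Building the Table

Fix $q,\lambda$ and $k\ge2$, and set $m=k^2$. Let
$$\delta=q^{-2}160^{-q},\qquad C_0=F/\delta,$$
where $F$ comes from Lemma 3.5. The constant $C_0$ depends only on $q$ and $\lambda$. In this subsection, "with high probability" means with probability $1-o(1)$ as $\mu\to\infty$.

Let $\Sigma=\{0,1\}^{2\mu}$. The first $\mu$ bits of a symbol are its *data*, and the remaining bits are its *pad*. We identify a view $y:S_j\to\Sigma$ with its graph, a subset of $U=Z\times\Sigma$. Distinct views have distinct graphs.

**Algorithm 1** Table from a Slab System

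1. **Input:** a slab system whose width $\mu$ is a multiple of $10|Z|$.
2. For each $z\in Z$, independently choose a uniformly random affine map $h_z:\Sigma^{B_z}\to\mathbb F_2^{\mu/10}$.
3. For each $p,z\in Z$, independently choose a uniformly random function $g_{p,z}:\Sigma\times\Sigma^{B_z}\to\mathbb F_2^{\mu/(10|Z|)}$.
4. Call a view $y$ of type $j$ a *candidate* if its data lie in $V_j$ and $h_z(y|_{B_z})=0$ for all $B_z\subseteq S_j$.
5. Call a candidate a *record* if also $g_{p,z}(y(p),y|_{B_z})=0$ for all $p\in S_j$ and $B_z\subseteq S_j$.
6. Return the binary table with attribute set $U$ that contains each record once.

The table has $n\le m2^{4\mu|Z|/q}$ records and $d=|Z|4^\mu$ attributes. Given polynomial-time membership tests for the $V_j$, the algorithm runs in time $2^{O(\mu|Z|/q)}$, with an absolute constant in the exponent.

We begin with the lower bound on unions.

**Lemma 3.6.** *With high probability, any two $\delta$-close candidates agree on the entire intersection of their slabs.*

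*Proof.* We first show that if $A\subseteq\mathbb Z_q^r$ has density $\rho$, then $A-\{0,1\}^r$ has density at least $\rho^{1-1/q}$. This is trivial for $r=0$ and for empty $A$. Otherwise, let $a_i$ for $i\in\mathbb Z_q$ be the densities of the slices of $A$ along one coordinate, and put $b_i=a_i^{1-1/q}$. By induction it suffices to show
$$\mathbb E_i\max(b_i,b_{i+1})\ge(\mathbb E_ia_i)^{1-1/q}.$$
By scaling we may assume $\max_ib_i=1$, so that $a_i\le b_i$. Let $\beta=\mathbb E_ib_i$. The increases of $b_i$ around the cycle total at least $1-\min_ib_i\ge1-\beta$. So the left side is at least $\beta+(1-\beta)/q$, which is at least $\beta^{1-1/q}$ by the weighted AM–GM inequality. This proves the claim.

Now fix $j,j'$, possibly equal. Fix a nonzero $y\in\Sigma^{S_j\cap S_{j'}}$ whose support has size $a\le\delta|Z|$. Deleting coordinates $j$ and $j'$ maps the support to a set with at least $a/4$ points and density at most $\delta q^2=160^{-q}$. By the claim, at least $160\cdot a/4=40a$ boxes inside $S_j\cap S_{j'}$ meet the support. The linear parts of their maps $h_z$ all vanish on $y$ with probability at most $2^{-4\mu a}$.

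There are at most $m^2(|Z|4^\mu)^a$ choices of $j,j',y$ with support size $a$. So with high probability no such $y$ is annihilated by the linear parts of all boxes in $S_j\cap S_{j'}$. The difference of two candidates is annihilated by all of them. □

A *core* is a pair $(\mathcal X,W)$, where $\mathcal X$ is a nonempty set of at most $k$ candidates, $W\subseteq U$, and each member of $\mathcal X$ has at most $\delta|Z|$ elements outside $W$. Since $|S_j|>\delta|Z|$, the set $W$ is nonempty. Let $\mathrm{inp}(\mathcal X)$ be the number of distinct tuples $(p,z,y(p),y|_{B_z})$, where $y\in\mathcal X$ and both $p$ and $B_z$ lie in the slab of $y$.

**Lemma 3.7.** *With high probability, every core whose members are all records satisfies $\mathrm{inp}(\mathcal X)\le40|Z||W|$.*

*Proof.* Fix maps $h_z$ for which Lemma 3.6 holds. A member of a core is determined by its type and its intersection with $W$, because two candidates that share these are $\delta$-close and hence equal. So there are at most $(|Z|4^\mu)^v(m2^v+1)^k$ cores with $|W|=v$.

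If such a core has $\mathrm{inp}(\mathcal X)>40|Z|v$, then its members all pass Step 5 with probability at most $2^{-4\mu v}$. The union bound gives
$$\sum_{v\ge1}(|Z|4^{-\mu})^v(m2^v+1)^k=o(1).\qquad\square$$

**Lemma 3.8.** *If the system is $\lambda$-unsatisfiable, then with high probability every $k$ records have a union of size at least $k|Z|/C_0$.*

*Proof.* Assume the conclusions of Lemmas 3.6 and 3.7. We first observe that no $\lambda$ records are pairwise $\delta$-close. Such records would agree wherever two of them are defined. They would therefore have distinct types, and their data would extend to one string satisfying $\lambda$ of the sets $V_j$. By Lemma 3.5, every set $\mathcal Y$ of $F$ records thus satisfies
$$\sum_zL_{\mathcal Y}(z)>40|Z|. \tag{2}$$

Start with a set $\mathcal X$ of $k$ records and with $W=\bigcup\mathcal X$. Apply the following rules until neither applies:

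- delete from $W$ an element that lies in fewer than $F$ members of $\mathcal X$;
- delete from $\mathcal X$ a record that has more than $\delta|Z|$ elements outside $W$.

Suppose some record remains. Then $(\mathcal X,W)$ is a core, and each $(p,\sigma)\in W$ lies in at least $F$ members of $\mathcal X$. By (2), these members contribute more than $40|Z|$ tuples of the form $(p,z,\sigma,\cdot)$ to $\mathrm{inp}(\mathcal X)$. Summing over $W$ contradicts Lemma 3.7.

Hence all $k$ records are deleted. Each lost more than $\delta|Z|$ elements before its deletion, and each deleted element lay in fewer than $F$ of the records present at that time. The original union therefore has size at least $k\delta|Z|/F$. □

We next show that the hash functions leave enough cheap groups. Call each $h_z$ and each $g_{p,z}$ a *test*. Its *length* is its number of output bits, and a string *passes* it if the output is zero. The *anchors* of $h_z$ are $z$ and $z+\mathbf 1$, and those of $g_{p,z}$ are $p$, $z$ and $z+\mathbf 1$. A test reads only points of $S_j$ exactly when all its anchors lie in $S_j$. The tests anchored at any one point have total length at most $5\cdot\mu/10=\mu/2$.

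**Lemma 3.9.** *Let $P\subseteq Z$, and let $\mathcal T$ be a set of tests of total length $b$, each with an anchor in $P$. Fix a distribution on $x\in\Sigma^Z$ under which the pads on $P$ are jointly uniform. Then, with probability $1-o(1)$ over the tests in $\mathcal T$,*
$$2^{-b-1}\le\Pr_x[x\text{ passes }\mathcal T]\le2^{-b+1},$$
*where the $o(1)$ term depends only on $\mu$ and $|Z|$.*

*Proof.* Let $Y=\Pr_x[x\text{ passes }\mathcal T]$, so that $\mathbb EY=2^{-b}$. Draw $x,x'$ independently, and let $A$ be the set of points of $P$ at which they agree. A test with no anchor in $A$ receives distinct inputs from $x$ and $x'$, so its two outputs are independent. Hence both strings pass with probability at most $4^{-b}2^{\mu|A|/2}$. Also $\Pr[A=A_0]\le2^{-\mu|A_0|}$ for each $A_0\subseteq P$. Summing over $A_0$ gives
$$\mathbb EY^2\le4^{-b}(1+2^{-\mu/2})^{|Z|},$$
and Chebyshev's inequality completes the proof. □

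**Lemma 3.10.** *With high probability the following hold.*

1. *If the system is satisfiable, then some $k$ records have a union of size at most $|Z|$.*
2. *If the system is uniformly satisfiable, then $n\ge k^2$, and all but at most $10n/k$ records can be partitioned into groups of $k$ whose unions have size at most $|Z|$.*

*Proof.* Draw $x\in\Sigma^Z$ with independent uniform pads. Take its data to be a satisfying string in item 1, and draw them from the distribution of Definition 3.1 in item 2. Let $b$ be the total length of all tests. Call $x$ *good* if it is in the support of this distribution and passes every test. By Lemma 3.9 with $P=Z$, with high probability
$$0<\Pr[x\text{ is good}]\le2^{-b+1}. \tag{3}$$
The $m$ restrictions $x|_{S_j}$ of a good $x$ are records, and their union has size at most $|Z|$. This proves item 1.

For item 2, let $M=|V_j|2^{\mu|S_j|}$, and let $b_0$ be the total length of the tests inside $S_j$. Neither depends on $j$. Put $\nu=M2^{-b_0}$. Since $b_0\le\mu|S_j|/2$, we have $\nu\to\infty$. The view $x|_{S_j}$ is uniform over $M$ values. By Lemma 3.9 with $P=S_j$, with high probability there are at least $\nu/2$ records of each type. So $n\ge k^2\nu/2\ge k^2$.

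Fix one of the $M$ views $y$ of type $j$ and condition on $x|_{S_j}=y$. Apply Lemma 3.9 with $P=Z\setminus S_j$ to the tests that are not inside $S_j$. These tests are independent of whether $y$ is a record. So, given that $y$ is a record, with probability $1-o(1)$ we have
$$\Pr[x|_{S_j}=y\text{ and }x\text{ is good}]\ge M^{-1}2^{b_0-b-1}=\frac{2^{-b}}{2\nu}. \tag{4}$$
The expected number of records violating (4) is $o(m\nu)$. With high probability there are at most $\nu$ of them.

Form groups greedily: while some good $x$ has $k$ restrictions that are not yet in a group, make them a group. At the end, every good $x$ has fewer than $k$ leftover restrictions. By (3), the left sides of (4) sum to at most $k2^{-b+1}$ over the leftover records. So at most $4k\nu$ leftover records satisfy (4). The total number left over is at most $4k\nu+\nu\le10n/k$. □

*Proof of Theorem 1.1.* Let $\varepsilon$ be as in Conjecture 2.3. Lemma 3.3 followed by Algorithm 1 takes time $2^{O(N/q)}$, with an absolute constant in the exponent. Choose a power of two $q$ large enough that both this time and $(nd)^c$ are $O(2^{\varepsilon N/2})$. This determines $\lambda$ and $C_0$. Set $C=50C_0$.

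Suppose that for some $k\ge C$ there is a $(k/C)$-approximation running in time $O((nd)^c)$. Let $m=k^2$, let $e$ be large enough for Lemma 3.3, and build the table from a decoding instance. The following bounds hold with probability at least $0.9-o(1)$.

For a yes-instance, use the groups of Lemma 3.10, which cost at most $|Z|$ per record. If between 1 and $k-1$ records are left over, dissolve one group. At most $11n/k$ records are now left over. Split them into groups of size between $k$ and $2k-1$, which cost at most $2k|Z|$ per record. The optimum is therefore at most $23n|Z|$. A $(k/C)$-approximation costs less than $kn|Z|/(2C_0)$.

For a no-instance, Lemma 3.8 shows that every group of at least $k$ records has a union of size at least $k|Z|/C_0$. Its intersection has size at most $|Z|$. So every feasible partition costs at least $(k/C_0-1)n|Z|\ge kn|Z|/(2C_0)$.

We run the approximation algorithm a constant number of times and accept if it returns a feasible partition of cost less than $kn|Z|/(2C_0)$. This decides the instance with bounded error. After reducing the error by repetition, we try all $\mathrm{poly}(N)$ choices of the weights $w_t$. This solves $e$-quasi-cyclic decoding in time $O(2^{\varepsilon N})$ for every sufficiently large $e$, contradicting Conjecture 2.3.

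Finally, an $o(k)$-approximation running in time $f(k)(nd)^c$ has ratio at most $k/C$ for some fixed $k\ge C$, which we have just excluded. □

## 4 Single-Point k-Anonymity

**Definition 4.1** (single-point k-anonymity, [ALWZ25])**.** Given a table and one of its records $p$, choose $k-1$ other records so as to minimize the number of attributes that are not constant on the resulting $k$ records.

If each record is replaced by the set of attributes on which it differs from $p$, the task is to choose $k-1$ sets with the smallest union.

**Upper Bound.** Enumeration improves the ratio $k-1$ by any constant factor when $k$ is large.

**Lemma 4.2.** *For every fixed $t<k$, single-point k-anonymity has a $(1+k/t)$-approximation running in time $n^{t+O(1)}d$.*

*Proof.* Greedily select $t$ sets from an optimal solution, each time taking one that adds the most new attributes. Let $A$ be their union. The gains are nonincreasing and sum to at most $\mathrm{OPT}$, so every set in the optimal solution has at most $\mathrm{OPT}/t$ attributes outside $A$. The algorithm tries every union $A$ of $t$ sets and takes the $k-1$ sets with the fewest attributes outside $A$. The best result costs at most $\mathrm{OPT}+k\cdot\mathrm{OPT}/t$. □

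**Lower Bound.** Here satisfiable slab systems suffice, and we can obtain them from Subset Sum.

**Conjecture 4.3.** *There is an $\varepsilon>0$ such that no randomized algorithm solves Subset Sum on $N$ nonnegative integers of $O(N)$ bits in time $O(2^{\varepsilon N})$.*

**Lemma 4.4.** *For every $q\ge4$ there is a $\lambda$ such that the following holds for every $m$ and all sufficiently large $N$. In time $2^{O(N/q)}$, a Subset Sum instance can be converted into $2^{O(N/q)}$ slab systems with $\mu|Z|=\Theta(N)$, where $\mu$ is a multiple of $10|Z|$, and with polynomial-time membership tests. The hidden constants are absolute. For a yes-instance some system is satisfiable. For a no-instance all of them are $\lambda$-unsatisfiable.*

*Proof.* We output one system for each combination of the guesses below.

*One real equation.* Write the numbers in base $2^{\lceil\sqrt N\rceil}$ and guess the $O(\sqrt N)$ carries, in $2^{o(N)}$ ways. The instance becomes a set of linear equations $L_t(w)=0$ in $w\in\{0,1\}^N$. The real zeros of
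$$P(w)=\sum_tL_t(w)^2+\sum_i(w_i^2-w_i)^2$$
are exactly the Boolean solutions. This polynomial has degree four, and its coefficients are integers of absolute value $2^{O(\sqrt N)}$.

*A sparse code.* Choose $\Delta$ with $10\log(\Delta+1)/\Delta\le1/q$. We use the standard expansion property of random regular bipartite graphs (see [SS96]). There is a $\sigma\in(0,1)$ such that, for every large multiple $K$ of $\Delta$, some $(10K/\Delta)\times K$ zero-one matrix $A$ has the following properties. Each column has 10 ones, each row has $\Delta$ ones, and every set $T$ of at most $\sigma K$ columns is met exactly once by at least $|T|$ rows.

Let $\eta=(\sigma/2)^4$, and choose $\lambda$ with $(1-(2/q)^\Delta)^\lambda\le\eta/2$. Place the $K$ columns at independent uniform points of $Z$. For a set $\Lambda\subseteq[m]$ of size $\lambda$, call a tuple of columns *visible* if all of them lie in one slab $S_j$ with $j\in\Lambda$. Call a row of $A$ visible if its support is. For a large enough constant $K$, the bounded differences inequality and a union bound give a placement with these properties:

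- each point receives at most $2K/|Z|$ columns;
- for every $\Lambda$, at most $\eta K$ rows of $A$ are not visible;
- for every $\Lambda$ and $1\le t\le4$, at most $\eta K^t$ of the $t$-tuples of columns are not visible.

Fix such a placement. After padding the instance with zeros, arrange $w$ as an array with $K$ columns, and store each column at its point. We fill each point with unconstrained bits up to a suitable width $\mu$. For each row $w^{(i)}$ of the array, guess the integer vector $Aw^{(i)}$. This takes $O(2^{N/q})$ guesses in total. Fix a Boolean vector $a^{(i)}$ with the same image, discarding the guess if there is none. Write $v=w-a$.

*Splitting $P$ among any $\lambda$ slabs.* Fix $\Lambda$, and let $\mathcal K\subseteq\mathbb R^K$ be the kernel of the visible rows of $A$. Call a set of columns *stopping* if no visible row meets it exactly once. The support of each vector in $\mathcal K$ is stopping, and a union of stopping sets is stopping. By expansion, a stopping set of size at most $\sigma K$ has size at most $\eta K$. Since $2\eta\le\sigma$, the union $E$ of all these small stopping sets also has size at most $\eta K$.

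Let $\mathcal K'$ be the projection of $\mathcal K$ to the columns outside $E$. If a vector in $\mathcal K$ has at most $\sigma K/2$ nonzero entries outside $E$, then its support has size at most $\sigma K$ and so lies in $E$. Hence $\mathcal K'$ has distance greater than $\sigma K/2$.

By expansion, the columns of $A$ indexed by $E$ are linearly independent. So a rational linear map $\mathrm{Dec}$ recovers every vector of $\ker A$ from its entries outside $E$. Applying it to each row of $v$, we obtain a polynomial $P(a+\mathrm{Dec}(v))$ of degree at most four in the entries of $v$ outside $E$.

For $1\le t\le4$, the tensor power $(\mathcal K')^{\otimes t}$ has distance greater than $(\sigma K/2)^t\ge\eta K^t$. A member of it that vanishes on all visible tuples is therefore zero. Thus, on this space, each coordinate is a rational linear combination of the visible coordinates. We apply this to every monomial and assign each resulting visible monomial to a slab that contains it. This gives polynomials $P_{\Lambda,j}$, each depending only on the columns in $S_j$, such that
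$$P(a+\mathrm{Dec}(v))=\sum_{j\in\Lambda}P_{\Lambda,j}(v)\quad\text{whenever all rows of }v\text{ lie in }\mathcal K. \tag{5}$$
All linear maps used here have constant size and do not depend on $N$. So on Boolean arrays $w$, each $P_{\Lambda,j}$ takes values of magnitude $2^{O(\sqrt N)}$ with a constant common denominator. Guess values $\tau_{\Lambda,j}$ of this form with $\sum_{j\in\Lambda}\tau_{\Lambda,j}=0$ for every $\Lambda$. There are $2^{o(N)}$ choices.

*The system.* The set $V_j$ imposes two conditions. Every row of $A$ supported in $S_j$ must annihilate all rows of $v$, and $P_{\Lambda,j}(v)=\tau_{\Lambda,j}$ must hold for every $\Lambda$ containing $j$.

If $w$ is a solution and the guesses are made according to $w$, then the rows of $v$ lie in $\ker A$ and $\mathrm{Dec}(v)=v$. By (5), the true values $P_{\Lambda,j}(v)$ are an allowed guess, and all $V_j$ are satisfied. Conversely, suppose a string satisfies $V_j$ for all $j\in\Lambda$. Then the rows of $v$ lie in $\mathcal K$, and (5) shows that $P$ has a real zero. So the instance has a solution. □

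*Proof of Theorem 1.2.* We consider anonymity parameter $k+1$ and set $m=k^2$. Obtain slab systems from Lemma 3.3 or Lemma 4.4, according to the conjecture assumed. Apply Algorithm 1 to each system, and add the all-zero record as the distinguished record $p$. The cost of choosing $k$ other records is the size of their union.

With high probability, the optimum is at most $|Z|$ for a satisfiable system by Lemma 3.10. For a $\lambda$-unsatisfiable system, every feasible solution costs at least $k|Z|/C_0$ by Lemma 3.8. A $(k+1)/(3C_0)$-approximation distinguishes the two cases.

Repeating the test $O(N)$ times for each system makes the total error small. If the approximation runs in time $O((nd)^c)$, the whole procedure takes time $2^{O((c+1)N/q)}$. Choosing $q$ large in terms of $c$ and $\varepsilon$ contradicts the conjecture. So we may take $C=3C_0$, which does not depend on $k$. □
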